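# Parallel Complexity of Block Tridiagonal Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strictly convex quadratic program with box constraints and a block tridiagonal Hessian can be split into subproblems that are solved simultaneously, and its Newton systems can be solved in polylogarithmic parallel time. We show that the program itself is nevertheless hard to parallelize. First, finding one component of the solution to constant accuracy is hard for SC, the class of problems solvable in polynomial time and polylogarithmic space simultaneously. This holds with polylogarithmic block size and polynomial condition number. It excludes polylogarithmic time on polynomially many processors unless SC ⊆ NC. Second, suppose that $t$ processors each hold one large block and broadcast arbitrary messages of total length polynomial in $t$. Then, unconditionally, $t^{1/2-\delta}$ rounds are needed in the worst case for every fixed $\delta>0$, even if adjacent blocks are coupled through only $(\log t)^{O(1)}$ variables. Interior point methods attain the exponent $1/2$.

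*Key words:* Quadratic programming, Box constraints, Block decomposition, Parallel complexity

## 1. Introduction

We consider the problem

$$\min\ f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t.}\quad l\le x\le u, \tag{1.1}$$

where $H$ is symmetric positive definite and $x\in R^n$ consists of $t$ blocks $x_1,\dots,x_t$ of equal size. Throughout, $H$ is block tridiagonal. This is the structure of discrete-time optimal control. The *interface size* is at most $r$ if every $H_{i,i+1}$ has at most $r$ nonzero rows.

Wei [15] proposed to solve box constrained problems by minimizing over all blocks simultaneously and repeating. His convergence argument requires $H_1-H_2$ to be positive definite, where $H_1$ is the block diagonal of $H$ and $H_2=H-H_1$. Our problems always meet this requirement, because changing the sign of every second block transforms $H$ into $H_1-H_2$. In the experiments of [15] the number of iterations hardly depends on $t$. This raises the question whether some parallel method needs only a few synchronized steps, however many blocks there are.

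Without the box the answer is yes, by cyclic reduction. The linear systems arising inside constrained methods can be parallelized across stages in a similar way [16]. The difficulty lies in the number of such systems. Interior point methods use about $\sqrt n$ of them [11], or about the square root of the rank for linear programs [9]. Small treewidth reduces the total work to nearly linear [5], but the long sequence of steps remains. For symmetric M-matrices and nonnegativity constraints, Vladu [14] reduces the number to about $n^{1/3}$.

The known lower bounds do not settle the question. The classical simulation of circuits by linear inequalities [4] can double an error at every gate, so it leads to exponentially ill-conditioned problems. The round lower bounds of [2] for planar linear programs are at most logarithmic in the number of constraints. Arjevani and Shamir [1] prove polynomial bounds under a structural assumption on the algorithm, and ask for multi-round bounds without it.

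In this paper, we give two negative answers.

- Every polynomial-time computation in polylogarithmic space reduces to (1.1) with polylogarithmic block size and *polynomial* condition number (Theorem 3.4 and Corollary 3.5). Unless SC ⊆ NC, no algorithm solves these problems in polylogarithmic time on polynomially many processors. The inclusion is a long-standing open question, generally expected to be false.
- With large blocks, polylogarithmic interfaces and polynomial communication, $t^{1/2-\delta}$ rounds are necessary, even when every processor hears every other one (Theorem 3.7). No unproved hypothesis is used. Thus, for methods that exchange polynomially many bits, the interface size cannot replace the dimension in the iteration bound of interior point methods.

Both results rest on a form of error correction for linear constraints. A long computation is performed by many copies of a linear system. The correct input uses few of the copies, and incorrect inputs mostly use others, where their errors cannot affect it. The copies interact only through sums, so they can be arranged in a narrow band. We borrow the sum-check protocol [10], disjunctive and product formulations [3,13], and Reed–Solomon superimposed codes [8]. Low-degree encodings of computations are used in [6], and proof systems are used to build hard linear programs in [7].

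Section 2 derives the problems. Section 3 proves the lower bounds and discusses their sharpness.

## 2. Derivation of the Problems

A *tree system* is a rooted tree in which each node owns some nonnegative variables and some linear equations. All coefficients lie in $[-1,1]$, and an equation involves only variables of its own node and of that node's children. The *width* is the largest total number of equations on a path from the root to a leaf.

Let $z$ be the vector of all variables, and let $\xi(z)$ be the sum of the absolute residuals of all equations. The system *implies* a linear inequality $\psi(z)\le0$ *with weight* $\Gamma$ if

$$\psi(z)\le\Gamma\xi(z)\quad\text{for all } z\ge0. \tag{2.1}$$

It *admits* given values of some variables if they extend to an exact solution with all variables in $[0,1]$.

A tree system with $t$ nodes and width $r$ gives a problem (1.1) as follows. Number the nodes in preorder, and let $z_j$ be the variables of node $j$. The subtree of node $i$ is then an interval $i,\dots,i'$. Replace each equation $\sum_jA_{kj}z_j=g_k$ of node $i$ by

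$$y_{kj}=y_{k,j-1}+A_{kj}z_j,\qquad j=i,\dots,i', \tag{2.2}$$

where $y_{k,i-1}=0$ and $y_{ki'}=g_k$ are constants. Block $x_j$ consists of $z_j$ and the at most $r$ partial sums $y_{kj}$, padded with unused variables to a common size of at least $r$. Write the equations (2.2), at most $tr$ in number, as $Bx=\hat g$, and consider

$$\min\ \tfrac12\|Bx-\hat g\|_2^2+\tfrac\alpha2\|x\|_2^2. \tag{2.3}$$

The partial sums are restricted to $[-n,n]$ and the other variables to $[0,1]$. The Hessian $\alpha I+B^TB$ is block tridiagonal with interface size at most $r$.

Now we describe how a tree system carries a computation. Let $S$ be a finite set of *states*, $F$ a field of prime order $q$, and $h_j:S\to F$ $(j\in J)$ a finite family of maps. A *signal* is a nonnegative vector $v$ indexed by $J\times F$. The signal $E(s)$ is $1$ at the pairs $(j,h_j(s))$ and $0$ elsewhere. Define the mass of $v$, its agreement with $s$ and its defect by

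$$\langle v\rangle=\frac1{|J|}\sum_{j,\sigma}v_{j\sigma},\qquad \gamma_s(v)=\frac1{|J|}\sum_jv_{j,h_j(s)},\qquad d_s(v)=\langle v\rangle-\gamma_s(v). \tag{2.4}$$

All three are linear and nonnegative on signals. We use two kinds of homogeneous tree systems. Their *terminals* are signals owned by the root.

A *$\beta$-separator* for $Y\subseteq S$ has one terminal $p$. It admits $p=E(s)$ for every $s\in Y$, and it implies

$$\gamma_s(p)\le\beta\langle p\rangle\quad\text{for every } s\notin Y. \tag{2.5}$$

A *channel with loss $\eta$* for a map $\varphi:S\to S$ has terminals $v,w$ and contains the equation $\langle w\rangle=\langle v\rangle$. For every $s$ it admits $(v,w)=(E(s),E(\varphi(s)))$, and it implies

$$d_{\varphi(s)}(w)\le(1+\eta)\,d_s(v). \tag{2.6}$$

Channels can be joined in series under a new root by equating each output with the next input. The factors $1+\eta$ then multiply. The following construction reduces the loss again.

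**Construction A.** Suppose we have a channel for $\varphi$ and, for each $\pi=(j,\sigma)\in J\times F$, a $\beta$-separator for $\{s:h_j(s)=\sigma\}$ with terminal $p^\pi$.

(i) Create a root with terminals $v,w$. Attach the separators and, for each $\pi$, a copy of the channel with terminals $v^\pi,w^\pi$.

(ii) For all $\pi,\pi'$ impose

$$v^\pi_{\pi'}=p^{\pi'}_\pi,\qquad\langle v^\pi\rangle=\langle p^\pi\rangle=v_\pi. \tag{2.7}$$

(iii) Impose $w=|J|^{-1}\sum_\pi w^\pi$ and $\langle w\rangle=\langle v\rangle$.

The exponent $1/2$ requires a construction with fewer copies. Let $N$ be a power of two and $S_k=\{0,\dots,N-1\}^k$. The first component of a state is its *pointer*. A map on pointers acts on $S_k$ through this component, and $s[a]$ denotes $s$ with its pointer replaced by $a$.

Suppose that all states considered have at most $D$ bits. Let $P_s$ be the polynomial over $F$ whose coefficients are the bits of $s$, the lowest bit of the pointer being the constant term. Take $J=F$ and $h_j(s)=P_s(j)$. For an integer $K\ge2$, let

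$$M=16D,\qquad KM\le q\le2KM. \tag{2.8}$$

Choose distinct points $\rho_{ij}\in F$ for $1\le i\le K$, $1\le j\le M$, and put $Y_{ij\sigma}=\{s\in S_k:P_s(\rho_{ij})=\sigma\}$.

**Construction B.** Suppose we have channels on $S_{k+1}$ for pointer maps $\varphi_1,\dots,\varphi_K$. Write the elements of $S_{k+1}$ as $(a,s)$ with $s\in S_k$.

(i) Create a root with terminals $v,w$ and variables $\lambda_s$ and $\omega^{ij}_{as}$. Let $\omega^{0j}_{as}$ stand for $\lambda_s$ if $a$ is the pointer of $s$, and for $0$ otherwise. For each $i,j$ and $\sigma\in F$, attach a copy of the channel for $\varphi_i$ with terminals $v^{ij\sigma},w^{ij\sigma}$.

(ii) With the sums over $s$ restricted to $Y_{ij\sigma}$, impose

$$\langle v^{ij\sigma}\rangle=\sum_s\lambda_s,\qquad v^{ij\sigma}=\sum_{a,s}\omega^{i-1,j}_{as}E(a,s),\qquad w^{ij\sigma}=\sum_{a,s}\omega^{ij}_{as}E(a,s). \tag{2.9}$$

(iii) With unrestricted sums, impose

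$$v=\sum_s\lambda_sE(s),\qquad w=\frac1M\sum_{j,a,s}\omega^{Kj}_{as}E(s[a]),\qquad\langle w\rangle=\langle v\rangle. \tag{2.10}$$

Here the initial state $s$ travels with the computation and selects the copy to be used at each stage.

## 3. Complexity Results

We first settle the weights in (2.1). Every proof of (2.5) or (2.6) below is a linear derivation. It uses nonnegativity, equations, and one inequality from each of some children, with the multipliers of the equations and of these inequalities bounded by an absolute constant. Residuals of different children are separate terms of $\xi$. By induction, a system of depth $h$ therefore implies its inequalities with weight $C^{h+1}$, for an absolute integer $C$. We write the derivations without their residual terms.

**Lemma 3.1.** *Suppose that $S$ contains states $0$ and $1$ with $h_j(0)=0$ and $h_j(1)=1$ for all $j$. Let a channel for $\varphi$ have loss at most $1$ and weight $\Gamma\ge1$, and let $\chi=\varphi(0)\in\{0,1\}$. Add a root with one variable $\zeta$ and the equations $v=E(0)$, $\zeta=\gamma_1(w)$. Form* (2.3) *with*

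$$\alpha^{-1}=100(\Gamma+5)^2\,t\,r\,n^3.$$

*Then* $\operatorname{cond}(H)\le(n\Gamma)^{O(1)}$, *and the first component $\zeta^*$ of the minimizer satisfies $|\zeta^*-\chi|\le1/10$.*

*Proof.* For $z\ge0$ we have $d_0(v)\le\xi$ and $|\langle w\rangle-1|\le2\xi$, so $d_\chi(w)\le(\Gamma+2)\xi$. If $\chi=1$, then $\gamma_1(w)=\langle w\rangle-d_\chi(w)$. If $\chi=0$, then $0\le\gamma_1(w)\le d_\chi(w)$. In both cases

$$|\zeta-\chi|\le(\Gamma+5)\xi(z). \tag{3.1}$$

The system has an exact solution in $[0,1]$. With its partial sums, it gives a feasible $x^0$ with $Bx^0=\hat g$ and $\|x^0\|_2^2\le n^3$. Hence $\|Bx^*-\hat g\|_2^2\le\alpha n^3$. Up to sign, each original residual is the sum of the corresponding residuals in (2.2). Thus

$$\xi(z^*)\le\|Bx^*-\hat g\|_1\le\sqrt{t\,r\,\alpha n^3},$$

and (3.1) gives the error bound. Finally, $\alpha I\preceq H\preceq(\alpha+trn)I$ and $tr\le n$. ∎

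For the first lower bound, fix an integer $m$. Let the states be the arrays $s=(s_e)$ over $F$ indexed by $e\in\{0,\dots,D-1\}^m$, and put

$$J=F^m,\qquad h_j(s)=\sum_es_e\,j_1^{e_1}\cdots j_m^{e_m},\qquad\beta=\frac{mD}q\le\frac18. \tag{3.2}$$

A *product form* is a map $\Lambda(s)=\sum_ec^1_{e_1}\cdots c^m_{e_m}s_e$. Each $h_j$ and each coordinate $s_e$ is a product form. Call a system *small* if it has bounded depth and $q^{O(D)}$ nodes, each owning $q^{O(1)}$ variables and equations. The constants may depend on $m$.

**Lemma 3.2.** *Under* (3.2), *any set of states defined by a condition on the values of at most four product forms has a small $\beta$-separator.*

*Proof.* Given separators with terminals $p^k$, the equations $p=\sum_kp^k$ give a separator for the union of their sets. The equations $p=p^k$ for all $k$ give one for the intersection. Both operations preserve $\beta$. A union needs only $q^{m+1}$ new equations, however many sets it has. Our set is a union of at most $q^4$ intersections of at most four sets $\{\Lambda=\sigma\}$, so it suffices to treat one such set.

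We use induction on $m$. For $m=0$, a state is a scalar and $\Lambda(s)=s$. The equations $p_{\sigma'}=0$ for $\sigma'\ne\sigma$ give a $0$-separator.

For $m>0$, split $s$ along its first index into $s_0,\dots,s_{D-1}$, so that $\Lambda(s)=\sum_kc^1_k\Lambda'(s_k)$ for a product form $\Lambda'$. Put

$$s(\rho)=\sum_k\rho^ks_k,\qquad Q_s(\rho)=\Lambda'(s(\rho)).$$

The polynomial $Q_s$ has degree less than $D$ and determines $\Lambda(s)$. Hence $\{\Lambda=\sigma\}$ is a union of at most $q^D$ sets $\{s:Q_s=Q\}$.

To separate one of these, let $p^\rho$ be the slice of $p$ with $j_1=\rho$. For each $\rho\in F$, require $\langle p^\rho\rangle=\langle p\rangle$, and equate $p^\rho$ with the terminal of a separator for $\{\Lambda'=Q(\rho)\}$. The slices of $E(s)$ are $E(s(\rho))$, so $E(s)$ is admitted when $Q_s=Q$. If $Q_s\ne Q$, the two polynomials agree at fewer than $D$ points. At all other points the induction hypothesis applies. Therefore

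$$\gamma_s(p)=\frac1q\sum_\rho\gamma_{s(\rho)}(p^\rho)\le\Big(\frac Dq+\frac{(m-1)D}q\Big)\langle p\rangle.$$

Each induction step adds two levels and multiplies the number of nodes by $O(q^{D+1})$, so the system is small. ∎

**Lemma 3.3.** *Under* (3.2), *the following hold.*

(a) *A map that replaces one coordinate by a function of two coordinates has a small channel with loss $2\beta$.*

(b) *Construction A turns any channel with loss at most $1$ into a channel for the same map with loss $2\beta$.*

*Proof.* (a) The value $h_j(\varphi(s))$ is determined by $h_j(s)$ and three coordinates. By Lemma 3.2, each set $\{s:h_j(\varphi(s))=\sigma\}$ has a separator, with terminal $p^{j\sigma}$ say. Impose

$$v=\sum_\sigma p^{j\sigma}\quad(j\in J),\qquad w_{j\sigma}=\langle p^{j\sigma}\rangle,\qquad\langle w\rangle=\langle v\rangle.$$

The required pairs are admitted by taking $p^{j\sigma}=E(s)$ for $\sigma=h_j(\varphi(s))$, and zero otherwise. For $\sigma\ne h_j(\varphi(s))$, (2.5) gives $(1-\beta)w_{j\sigma}\le d_s(p^{j\sigma})$. Summing over these $\sigma$ and averaging over $j$, we get $(1-\beta)d_{\varphi(s)}(w)\le d_s(v)$. This proves (a).

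(b) Fix $s$, and call $\pi=(j,\sigma)$ *right* if $h_j(s)=\sigma$ and *wrong* otherwise. The pair $(E(s),E(\varphi(s)))$ is admitted by taking $v^\pi=p^\pi=E(s)$ and $w^\pi=E(\varphi(s))$ for right $\pi$, and zero for wrong $\pi$.

For any solution, (2.7) and (2.5) give

$$\frac1{|J|}\sum_{\pi\text{ right}}d_s(v^\pi)=\frac1{|J|^2}\sum_{\pi\text{ right}}\ \sum_{\pi'\text{ wrong}}v^\pi_{\pi'}=\frac1{|J|}\sum_{\pi'\text{ wrong}}\gamma_s(p^{\pi'})\le\beta\,d_s(v). \tag{3.3}$$

A right copy at most doubles its defect, so the right copies contribute at most $2\beta d_s(v)$ to $d_{\varphi(s)}(w)$. For a wrong copy we use only $d_{\varphi(s)}(w^\pi)\le\langle w^\pi\rangle=v_\pi$. The wrong copies therefore contribute at most $d_s(v)$, which proves (b). ∎

A *program* is a list of instructions, each setting one Boolean register to a function of two registers. All registers start at zero. At the end the first register holds the result and the others are cleared.

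**Theorem 3.4.** *Fix $\delta>0$, $\nu\ge1$ and an integer $m>\nu$. Given a program with $T$ instructions and at most $(\log T)^\nu$ registers, $T$ sufficiently large, one can construct a block tridiagonal problem* (1.1) *such that*

(a) *$T\le n\le T^{m+2+\delta}$, and the block size is $(\log n)^{O(1)}$;*

(b) $\operatorname{cond}(H)\le n^{O(1)}$, *and all data are rationals of $O(\log n)$ bits;*

(c) *the first component of the minimizer is within $1/10$ of the result of the program.*

*The construction takes polylogarithmic time on polynomially many processors. The constants depend only on $\delta,\nu,m$.*

*Proof.* Let $D=\lceil(\log T)^{\nu/m}\rceil$, and choose a prime $q\in[D^k,2D^k]$, where $k$ is a large constant. Store the registers in the coordinates of a state, the first at $e=0$. Extend the instructions from $\{0,1\}$ to $F$ by giving them the value zero on other arguments. Since $\nu<m$, we have $q^{O(D)}=T^{o(1)}$.

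Put $K=\lfloor1/(4\beta)\rfloor$. For large $T$ we have $q^{1-2/k}\le K\le q-3$. Pad the program with identities to length $K^L$, where $T\le K^L<KT$.

By Lemma 3.3(a), each instruction has a channel with loss $2\beta$. A series of $K$ channels with this loss has loss at most $(1+2\beta)^K-1<1$. Lemma 3.3(b) restores the loss to $2\beta$. Repeating these two operations $L$ times gives a channel with loss $2\beta$ for the whole program.

Let $t_0=T^{o(1)}$ bound the number of nodes in the small systems. After $i$ repetitions the number of nodes is at most $t_i$, where

$$t_i=q^{m+1}(Kt_{i-1}+1+t_0)+1\le q^{m+2}t_{i-1}.$$

Hence $t_L\le(KT)^{(m+2)/(1-2/k)}T^{o(1)}\le T^{m+2+\delta/2}$ for a suitable $k$. Each node owns $q^{O(1)}$ variables and equations, and the depth is $O(\log T)$. So the width is polylogarithmic and the weight is $T^{O(1)}$. There are at least $T$ nodes, and the coefficients have denominators dividing $q^m$. Lemma 3.1 now gives (a), (b) and (c).

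A node is named by its sequence of child indices, which has $O(L\log q+D\log q)=O(\log T)$ bits. Each coefficient can be computed in polylogarithmic time from the names involved and at most one instruction. Sorting the names gives the preorder, and one matrix product gives $H$. This proves the last assertion. ∎

Let $\mathcal P_k$ be the class of block tridiagonal problems (1.1) with block size at most $(\log n)^k$, condition number at most $n^k$, and rational data of at most $k\log n$ bits. Recall that NC is the class of languages decidable in polylogarithmic time on polynomially many processors.

**Corollary 3.5.** *Suppose that for every fixed $k$ some algorithm with polynomially many processors finds the first component of the minimizer within $1/4$ on $\mathcal P_k$.*

(a) *If these algorithms take polylogarithmic time, then* SC ⊆ NC.

(b) *If they take time $O(n^{1/4-\varepsilon})$ for a fixed $0<\varepsilon<1/4$, then for every fixed $\nu<2$, all programs with $T$ instructions and $(\log T)^\nu$ registers can be evaluated in time $O(T^{1-3\varepsilon})$ on polynomially many processors.*

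*Proof.* An SC machine on a given input is simulated by a program of polynomial length with polylogarithmically many registers, and this program is constructible in NC (see [12]). Indeed, at each machine step one fetches the input symbol by comparing the head position with every possible position, and then updates the work tape. Theorem 3.4 gives (a). For (b), take $m=2$ and $\delta=4\varepsilon$. ∎

Now we turn to the unconditional bound, with the states and signals of Construction B.

**Lemma 3.6.** *Let $\eta=1/(4K)$. If the given channels have loss $\eta$, then Construction B is a channel on $S_k$ for $\varphi=\varphi_K\circ\dots\circ\varphi_1$ with the same loss $\eta$.*

*Proof.* Put $\beta=\eta/4$. Distinct states of the same length have polynomials that agree at fewer than $D$ points. By (2.8),

$$\gamma_s(E(s'))\le D/q\le\beta\qquad(s'\ne s). \tag{3.4}$$

Fix $s\in S_k$ with pointer $a_0$, and let $a_i=\varphi_i(a_{i-1})$. The required pair is admitted by setting $\lambda_s=\omega^{ij}_{a_is}=1$ and all other $\lambda$'s and $\omega$'s to zero.

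For any solution, let $\mu=\sum_{s'\ne s}\lambda_{s'}$. Let $\mu_{ij}$ be the part of this sum with $P_{s'}(\rho_{ij})=P_s(\rho_{ij})$. The points $\rho_{ij}$ are distinct, so

$$\sum_{i,j}\mu_{ij}\le D\mu,\qquad(1-\beta)\mu\le d_s(v), \tag{3.5}$$

the second inequality following from (3.4) and (2.10).

Put $\Delta_{ij}=\lambda_s-\omega^{ij}_{a_is}$, so that $\Delta_{0j}=0$. Consider the copy $(i,j,\sigma)$ with $\sigma=P_s(\rho_{ij})$. Both its terminals have mass $\lambda_s+\mu_{ij}$. By (2.9), its input has defect at most $\Delta_{i-1,j}+\mu_{ij}$ with respect to $(a_{i-1},s)$. By (2.9) and (3.4), its output has defect at least $(1-\beta)(\Delta_{ij}+\mu_{ij})$ with respect to $(a_i,s)$. Hence

$$\Delta_{ij}\le\theta\Delta_{i-1,j}+(\theta-1)\mu_{ij},\qquad\theta=\frac{1+\eta}{1-\beta}\le1+2\eta.$$

Since $\theta^K<2$, it follows that $\Delta_{Kj}\le4\eta\sum_i\mu_{ij}$. Now (2.10) and (3.5) give

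$$d_{\varphi(s)}(w)\le\mu+\frac1M\sum_j\Delta_{Kj}\le\Big(1+\frac\eta4\Big)\mu\le\frac{1+\eta/4}{1-\eta/4}\,d_s(v)\le(1+\eta)\,d_s(v).\qquad∎$$

A *decomposition method* runs on $t$ processors. All know $H$, $b$ and $l$, and processor $i$ also knows the upper bounds $u_i$ of its block. In each round, every processor broadcasts a message to all the others. The message may be any function of its data, the earlier messages and shared random bits. Local computation is unrestricted. At the end, processor 1 must give the first component of the minimizer within $1/4$, with probability at least $2/3$.

**Theorem 3.7.** *Fix $0<\delta<1/2$ and $c\ge1$. For every sufficiently large $t$ there is a family of block tridiagonal problems* (1.1) *with $t$ blocks, differing only in $u$, such that*

(a) *the interface size is $(\log t)^{O(1)}$, $\log n=O(\log^2t)$, and* $\operatorname{cond}(H)\le n^{O(1)}$;

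(b) *every decomposition method for the family that broadcasts at most $t^c$ bits in total needs at least $t^{1/2-\delta}$ rounds.*

*The constants depend only on $\delta$ and $c$.*

*Proof.* We use the pointer chasing theorem [17] in the following form. Alice holds a map $f_A$ and Bob a map $f_B$ of $\{0,\dots,N-1\}$ into itself. Let $a_0=0$, and let $a_i=f_A(a_{i-1})$ for odd $i$ and $a_i=f_B(a_{i-1})$ for even $i$. Any randomized protocol with at most $k-1$ alternating messages that finds the parity of $a_k$ with probability $2/3$ uses at least $\Omega(N/k)-O(k\log N)$ bits.

Let $N$ be the least power of two with $N\ge t^{c+3}$, and put

$$D=\lceil\log_2t\,\log_2N\rceil,\qquad K=\lceil(8M^2)^{1/\delta}\rceil,$$

with $M$ and $q$ as in (2.8). These four numbers are polylogarithmic in $t$. Let $L$ be the largest integer with $(2q^2)^L\le t$, and let $T=K^L$. Since $2q^2\le K^{2+\delta}$, for large $t$ we have

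$$t^{1/2-\delta}+3\le t^{1/(2+\delta)}/K\le T\le\sqrt t. \tag{3.6}$$

Also $L+1\le\log_2t$, so the states of $S_{L+1}$ have at most $D$ bits.

Consider $T$ pointer maps. The first $T-1$ are alternately $f_A$ and $f_B$, and the last takes the parity. For such a map $\varphi$, form a one-node system on $S_{L+1}$ with the equations

$$v=\sum_{s,a}\lambda_{sa}E(s),\qquad w=\sum_{s,a}\lambda_{sa}E(s[a]),\qquad\langle w\rangle=\langle v\rangle.$$

Give $\lambda_{sa}$ the upper bound zero unless $s[a]=\varphi(s)$. In the definition of a channel and in Lemma 3.1, this amounts to deleting the variable. By (3.4),

$$d_{\varphi(s)}(w)\le\sum_{s'\ne s}\sum_a\lambda_{s'a}\le\frac{d_s(v)}{1-\eta/4}.$$

So the system is a channel with loss $\eta$, and only its upper bounds depend on $\varphi$.

Apply Lemma 3.6 on $L$ successive levels, and then Lemma 3.1. Each level joins $KMq\le q^2$ systems under one root. There are thus at most $(2q^2)^L\le t$ nodes, and we pad with uncoupled blocks to reach $t$. Each node owns $O(q^4)$ equations and $O(q^2N^{L+2})$ variables. The width is $O(Lq^4)$ and the weight is $t^{O(1)}$. This proves (a). Moreover, the first component of the minimizer is within $1/10$ of the parity of $a_{T-1}$.

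The data of each block depend on at most one of $f_A,f_B$. Alice and Bob can therefore divide the processors between them and simulate any decomposition method. They simulate $R$ simultaneous rounds with $R+1$ alternating messages: the first carries one player's broadcasts of round 1, and each later message carries up to two further rounds of its sender. One more message announces the parity.

The simulation uses $O(t^c+tR)$ bits, including delimiters. If $R\le T-4$, the pointer chasing theorem with $k=T-1$ requires $\Omega(t^{c+2})$ bits, a contradiction. Hence $R\ge T-3$, and (3.6) proves (b). ∎

Finally, we discuss the sharpness and scope of these results.

The exponent in Theorem 3.7 is attained on these problems by a standard method. Minimizing the terms of (2.3) that belong to block $j$ over its variables other than the partial sums leaves a convex function of at most $2r$ partial sums, known to processor $j$. Its truncated epigraph has a self-concordant barrier with parameter $O(r)$ [11, Theorem 2.5.1]. Path following with the sum of these barriers takes $O(\sqrt{tr}\log n)=t^{1/2+o(1)}$ Newton steps. Each step is one round in which gradients and Hessians are broadcast. A short step changes the barrier Hessians by a bounded factor, so a number of bits polynomial in $t$ suffices. Large blocks are unavoidable in Theorem 3.7, since otherwise the processors could broadcast all their data.

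Corollary 3.5 requires growing blocks. For a problem in $\mathcal P_k$ with block size $n_i$, restrict each block to a grid with inverse polynomial spacing and combine consecutive blocks by $(\min,+)$ products. This takes polylogarithmic time on $n^{O(n_i)}$ processors. So bounded block size gives an NC algorithm. Polylogarithmic block size gives one with quasi-polynomially many processors, which is why hardness for all of P should not be expected.

We do not know whether the exponent $1/4$ in Corollary 3.5(b) can be raised to $1/2$. Our problems satisfy the splitting condition of [15], but we claim no lower bound for its two special cases, M-matrices and block diagonally dominant matrices.
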